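# The set of separable states in dimension 4×2 has a semidefinite representation up to local filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fawzi proved that the separable states on $\mathbb C^n\otimes\mathbb C^m$ have no semidefinite representation once $n,m\ge2$ and $n+m>5$. His obstruction is produced by applying local filters to one entanglement witness, and we ask whether it disappears when the test may itself be preceded by a filter. In dimension $4\times2$ it does. A state is separable if and only if, in every (not necessarily orthonormal) basis of the qubit, an explicit $48\times48$ block Toeplitz matrix has a positive semidefinite completion. The $16\times16$ corner of this matrix is the PPT test. In dimension $n\times2$ we show that every witness becomes a sum of squares after multiplication by fewer than $3n^2/8$ Hermitian forms on the qubit. In the other direction, any semialgebraic family of semidefinite programs describing the separable states needs at least $\lfloor n/4\rfloor$ parameters, so one qubit filter cannot suffice when $n\ge28$.

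## 1 Introduction

The cone of separable states on $\mathbb C^n\otimes\mathbb C^m$, where $n,m\geq 2$, is
$$\mathcal{SEP}(n,m)=\operatorname{conv}\{xx^\dagger\otimes yy^\dagger:\ x\in\mathbb C^n,\ y\in\mathbb C^m\}.$$
It is contained in the cone $\mathcal{PPT}(n,m)$ of positive semidefinite matrices with positive partial transpose. The two cones agree exactly when $n+m\le5$ [Wor76, HHH96]. The first cases that need another criterion are therefore $4\times2$ and $3\times3$.

**Semidefinite programming.** A convex set has a *semidefinite representation* if it is a linear image of the solution set of a linear matrix inequality. Building on Scheiderer's work [Sch18], Fawzi [Faw19] showed that $\mathcal{SEP}(n,m)$ has none when $n+m>5$.

In particular, no level of the Doherty–Parrilo–Spedalieri (DPS) hierarchy [DPS04] is exact. Zeiss and Berta [ZB26] recently showed that its error at level $k$ has order exactly $k^{-2}$, already in dimension $4\times2$. Lower bounds for arbitrary approximate representations in large dimension appear in [GHR26]. The hierarchy of [HNW15] does terminate, but its constraints depend on the objective function.

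**Local filters.** A *filter* on the second factor is a map $\rho\mapsto\rho^B=(I\otimes B)\rho(I\otimes B)^\dagger$ with $B$ invertible. Filters preserve separability. The proof in [Faw19] translates and rescales a single witness, and these operations are filters on the two factors. This suggests the following question.

> Is there one semidefinite representable cone $\mathcal K$ such that $\rho$ is separable if and only if $\rho^B\in\mathcal K$ for all filters $B$?

The Horodecki criterion [HHH96] also uses infinitely many tests. They are indexed by the cone of positive maps, which is as hard to describe as $\mathcal{SEP}$. Here the index set is just a group.

The closest earlier result is negative. Skowronek [Sko16] showed that in dimension $3\times3$ one cannot take $\mathcal K=\{\rho:(I\otimes\Phi_i)(\rho)\ge0\ \forall i\}$ for finitely many positive maps $\Phi_i:\mathrm M_3\to\mathrm M_3$.

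**Contributions.** Write a Hermitian matrix on $\mathbb C^n\otimes\mathbb C^2$ as $\rho=\sum_{i,j=0}^1\rho_{ij}\otimes e_ie_j^\dagger$. Put
$$\Gamma_0=\begin{bmatrix}\rho_{00}&0\\0&\rho_{11}\end{bmatrix},\qquad \Gamma_1=\begin{bmatrix}0&\rho_{10}\\ \rho_{10}&0\end{bmatrix},\qquad \Gamma_j=\begin{bmatrix}X_j&Z_j\\Z_j&X_j'\end{bmatrix}\ \ (j\ge2),\qquad\Gamma_{-j}=\Gamma_j^\dagger .$$
Let $\mathcal T_d(n)$ be the cone of all $\rho$ for which there are complex $n\times n$ matrices $X_j,X_j',Z_j$ with
$$[\Gamma_{i-j}]_{i,j=0}^d\ge0. \tag{1}$$
For $d=1$ this matrix is a permutation of $\rho\oplus(I\otimes\mathsf T)(\rho)$, so $\mathcal T_1(n)=\mathcal{PPT}(n,2)$. Our main result answers the question positively in dimension $4\times2$.

**Theorem 1.** *A Hermitian matrix $\rho$ on $\mathbb C^4\otimes\mathbb C^2$ lies in $\mathcal{SEP}(4,2)$ if and only if $\rho^B\in\mathcal T_5(4)$ for every $B\in GL_2(\mathbb C)$.*

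For larger $n$ we obtain an exact description by using several filters at once. Let
$$\kappa(n)=(n-1)(n-2)-\lfloor (n-1)^2/4\rfloor .$$

**Theorem 2.** *Let $\Phi:\mathrm M_2\to\mathrm M_n$ be a positive map and let $N=\lfloor\kappa(n)/2\rfloor$. There are nonzero $B_1,\dots,B_N\in\mathrm M_2$ such that*
$$|B_1y|^2\cdots|B_Ny|^2\;x^\dagger\Phi(yy^\dagger)x$$
*is a sum of squares of real polynomials in the real and imaginary parts of $x$ and $y$.*

The number of parameters has to grow with $n$, whichever semidefinite programs are used.

**Theorem 3.** *Let $\Theta$ be a semialgebraic set. For $\tau\in\Theta$, let $\mathcal K_\tau$ be a convex cone with a semidefinite representation of a fixed size whose data are semialgebraic functions of $\tau$. If $\mathcal{SEP}(n,m)=\bigcap_\tau\mathcal K_\tau$, then $\dim\Theta\ge\lfloor n/4\rfloor$.*

*Remark 1.*

- The cone $\mathcal T_d$ is invariant under diagonal filters. The tests in Theorem 1 are thus indexed by pairs of distinct points of the Bloch sphere. By [Faw19], no finite set of pairs is enough.
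- Taking every $B_i=I$ in Theorem 2 gives the certificates dual to level $N+1$ of the DPS hierarchy [FF21]. In this sense the hierarchy terminates once each additional copy of the qubit has its own, possibly singular, filter.
- We have $N=0$ for $n\le3$, which recovers Woronowicz's theorem, and $N=2$ for $n=4$. Multipliers of quadratic degree for scalar forms on real surfaces are studied in [Hil93, BSSV24]. Theorem 2 concerns matrix forms, and its multiplier is a product of affine functions of the Bloch vector.
- Theorem 3 with $\Theta=SL_m(\mathbb C)$ shows that the answer to our question is negative when $n\ge8m^2-4$. We do not settle the remaining dimensions, which include $3\times3$ and $n\times2$ for $5\le n\le27$.

**Main technical result.** The Bloch sphere is the set of real points of the surface $\mathbb P^1\times\mathbb P^1$. We use vector bundles on this surface with an algebraic Hermitian form that is nondegenerate everywhere and positive definite on the sphere. We call them *definite bundles*. Each has an integer *charge*, and charge zero corresponds to decomposable maps. Precise definitions are in Section 2.

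**Theorem 4.** *For a dense set of positive maps $\Phi:\mathrm M_2\to\mathrm M_n$, the matrix $\Phi(yy^\dagger)$ is the Gram matrix of $n$ sections of a definite bundle of charge at most $\kappa(n)$.*

Positive definite bundles on the projective plane were studied by Knus, Ojanguren and Parimala [KOP82]. Describing a bundle with a real structure by a self-dual monad is the idea of the ADHM construction [ADHM78]; see [OSS80] for monads in general. The use of a curve without real points to certify nonnegativity goes back to Hilbert [Hil93].

**Overview of proof.** Theorem 1 follows from Theorem 4 in two steps.

- A basis of $\mathbb C^2$ determines the family of circles on the sphere through two points. On each circle a witness has a positive semidefinite Gram matrix, which we compute as a Schur complement. It depends rationally on the angle of the circle, and its denominator has degree at most the charge.
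- When $n=4$ the charge is at most $4$. A topological argument then gives a basis in which the denominator is constant. The Gram matrix becomes a trigonometric polynomial of degree at most $5$, and such polynomials are dual to (1).

**Organization.** Section 2 fixes notation and Section 3 translates definite bundles into linear algebra. Theorems 4, 1, 2 and 3 are proved in Sections 4, 5, 6 and 7 respectively. Appendix A constructs the extreme positive maps needed for Theorem 3.

## 2 Preliminaries

### 2.1 Positive maps and forms

We identify a Hermitian-preserving map $\Phi:\mathrm M_2\to\mathrm M_n$ with the matrix form
$$P(y)=\Phi(yy^\dagger)=\sum_{i,j=0}^1\bar y_iy_jP_{ij}.$$
The pairing $\langle P,\rho\rangle=\sum_{i,j}\operatorname{Tr}[P_{ij}\rho_{ji}]$ takes the value $x^\dagger P(y)x$ at $xx^\dagger\otimes yy^\dagger$. Hence $\rho$ is separable if and only if $\langle P,\rho\rangle\ge0$ for all *positive* $P$, meaning those with $P(y)\ge0$ for all $y$. Note that $\langle P\circ B,\rho\rangle=\langle P,\rho^B\rangle$.

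### 2.2 Definite bundles

Let $Q=\mathbb P^1\times\mathbb P^1$, with coordinates $(y,\eta)$ and conjugation $(y,\eta)\mapsto(\bar\eta,\bar y)$. The *real points* $(y,\bar y)$ are Zariski dense, and we regard polynomials in $(y,\bar y)$ as polynomials in $(y,\eta)$. For a polynomial matrix $F$, we write $F^\dagger$ for the polynomial matrix that equals its conjugate transpose at real points.

A vector bundle $E$ on $Q$ has a conjugate bundle $\bar E$, with $\overline{\mathcal O(i,j)}=\mathcal O(j,i)$. Put $E^\sharp=\bar E^\vee(1,1)$, so that $\mathcal O(i,j)^\sharp=\mathcal O(1-j,1-i)$.

A *definite bundle* is a bundle $E$ with a Hermitian isomorphism $h:E\to E^\sharp$ that is positive definite at real points. We view $h$ as a Hermitian form with values in $\mathcal O(1,1)$. The *charge* of $E$ is $-\chi(E(-1,-1))$. For example, $\mathcal O(1,0)$ and $\mathcal O(0,1)$ are definite of charge $0$.

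A matrix form $P$ is *represented* by $E$ if $P=h(F,F)$ for some morphism $F:\mathcal O(-i,-j)^n\to E$ with $i,j\ge0$. Positive maps correspond to $i=j=0$.

Let $E$ be definite and let $s$ be a section of $E(i,j)$. Then $h(s,s)$ is a section of $\mathcal O(i+j+1,i+j+1)$. If $i+j\le-2$ this section is zero, so $s$ vanishes at all real points and $s=0$. Serre duality and $E^\vee\cong\bar E(-1,-1)$ then give
$$H^0(E(i,j))=H^2(E(i,j))=0\qquad\text{for }-4\le i+j\le-2. \tag{2}$$

### 2.3 Two classical results

**Theorem 5** (Witt [Wit34]). *Let $C$ be a smooth, geometrically connected real projective curve without real points. Every element of the function field $\mathbb R(C)$ is a sum of two squares.*

**Theorem 6** (Matrix Fejér–Riesz theorem [Ros68]). *If $G(\omega)=\sum_{|j|\le d}G_j\omega^j$ is positive semidefinite for $|\omega|=1$, then $G(\omega)=R(\omega)^\dagger R(\omega)$ on the unit circle for some $R(\omega)=\sum_{j=0}^dR_j\omega^j$.*

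## 3 Definite bundles and monads

By a *monad of charge $k$* we mean the following data:

- a space $K=\mathbb C^k$;
- a space $W=W_1\oplus W_2$ with a nondegenerate Hermitian form $J=J_1\oplus J_2$ having exactly $k$ negative eigenvalues;
- linear maps $a(y)=y_0a_0+y_1a_1:K\to W_1$ and $b(\eta)=\eta_0b_0+\eta_1b_1:K\to W_2$, such that $\alpha=(a,b)$ is injective at every point of $Q$ and $\alpha^\dagger J\alpha=0$.

These data define a complex
$$\mathcal O^k\xrightarrow{\ \alpha\ }W_1\otimes\mathcal O(1,0)\ \oplus\ W_2\otimes\mathcal O(0,1)\xrightarrow{\ \alpha^\dagger J\ }\mathcal O(1,1)^k. \tag{3}$$
The form $J$ induces a nondegenerate form on its cohomology bundle $E_\alpha$. At a real point the image of $\alpha$ is an isotropic subspace of dimension $k$, so the induced form is positive definite. Taking Euler characteristics shows that $E_\alpha$ has charge $k$.

**Proposition 1.**

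1. *Every definite bundle $E$ is isometric to some $E_\alpha$, with $W_1=H^1(E(-1,-2))$ and $W_2=H^1(E(-2,-1))$. Morphisms of bundles lift uniquely to morphisms of the complexes (3).*
2. *The map $\alpha\mapsto\alpha^\dagger J\alpha$, with values in the $4k^2$-dimensional real space of Hermitian forms of bidegree $(1,1)$, is a submersion at every monad.*

*Proof.* For a bundle $\mathcal F$ on $Q$, the Koszul resolution of the diagonal gives the Beilinson spectral sequence [Buc87]. It converges to $\mathcal F$, and its $q$-th row is
$$H^q(\mathcal F(-1,-1))\otimes\mathcal O(-1,-1)\to\begin{matrix}H^q(\mathcal F(0,-1))\otimes\mathcal O(0,-1)\\ \oplus\ H^q(\mathcal F(-1,0))\otimes\mathcal O(-1,0)\end{matrix}\to H^q(\mathcal F)\otimes\mathcal O .$$
For $\mathcal F=E(-1,-1)$, only the row $q=1$ is nonzero, by (2). So $E$ is the cohomology of a complex built from the same line bundles as (3), with a fibrewise injective first map $\alpha$ and a surjective second map $\beta$.

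There are no higher Ext groups between any two of $\mathcal O,\mathcal O(1,0),\mathcal O(0,1),\mathcal O(1,1)$. Ext groups between bundles arising in this way are therefore computed by the Hom complex of the corresponding complexes. That Hom complex vanishes in negative degrees, so morphisms lift uniquely.

Applying $\sharp$ to the complex for $E$ gives a complex of the same shape for $E^\sharp$. Thus $h$ lifts to an isomorphism of complexes, which is Hermitian by uniqueness. Its middle component is a constant form $J_1\oplus J_2$, and its last component identifies $\beta$ with $\alpha^\dagger J$. Since $h$ is positive definite at real points, $J$ has exactly $\dim K$ negative eigenvalues. This proves part 1.

The Hom complex also shows that the cokernel of $(\dot\alpha,\dot\beta)\mapsto\beta\dot\alpha+\dot\beta\alpha$ is
$$\operatorname{Ext}^2(E,E)=\operatorname{Hom}(E,E(-2,-2))^*.$$
If $\varphi:E\to E(-2,-2)$ has $h$-adjoint $\varphi^*$, then $\operatorname{Tr}[\varphi^*\varphi]$ is a section of $\mathcal O(-4,-4)$. So $\varphi$ vanishes at real points, and the cokernel is zero.

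Any Hermitian form of bidegree $(1,1)$ can therefore be written as $\alpha^\dagger J\gamma+\gamma'^\dagger J\alpha$. Averaging with the adjoint, we may take $\gamma=\gamma'$. This proves part 2. ∎

Since $H^1(\mathcal O(i,j))=0$ for $i,j\ge0$, a morphism $\mathcal O(-i,-j)^n\to E_\alpha$ lifts to the middle term of (3). A form represented by $E_\alpha$ can thus be written
$$P=F^\dagger JF,\qquad\alpha^\dagger JF=0, \tag{4}$$
where the $W_1$ and $W_2$ components of $F$ have bidegrees $(i+1,j)$ and $(i,j+1)$.

Call a monad *regular* if $a(y)$ and $b(y)$ are each injective for all $y\ne0$.

**Proposition 2.** *A form represented by a bundle of charge $k$ is a limit of forms (4), with the same $i$ and $j$, given by regular monads of charge $k$.*

*Proof.* By Proposition 1, there is $\alpha_\epsilon=\alpha+O(\epsilon^2)$ with
$$\alpha_\epsilon^\dagger J\alpha_\epsilon=-2\epsilon^2(y_0\eta_0+y_1\eta_1)I.$$
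Add a positive definite summand $K\otimes\mathbb C^2$ to each of $W_1$ and $W_2$. Give $\alpha_\epsilon$ the new components $\xi\mapsto\epsilon\,\xi\otimes y$ and $\xi\mapsto\epsilon\,\xi\otimes\eta$. The result is a regular monad.

The error $\alpha_\epsilon^\dagger JF$ equals $\eta_0R_0+\eta_1R_1$, where $R_0$ and $R_1$ have bidegree $(i+1,j)$ and size $O(\epsilon^2)$. We cancel it by giving $F$ the component $-\epsilon^{-1}(R_0,R_1)$ in the new summand of $W_1$. This changes $F^\dagger JF$ by $O(\epsilon^2)$. ∎

To a monad we attach the linear map $T:\mathrm M_2\to\mathrm M_k$ defined by
$$T(uv^\dagger)=a(v)^\dagger J_1a(u).$$
It satisfies $T(M^\dagger)=T(M)^\dagger$. The substitution $(y,\eta)\mapsto(By,\bar B\eta)$ replaces $T(M)$ by $T(BMB^\dagger)$. The condition $\alpha^\dagger J\alpha=0$ reads
$$a_i^\dagger J_1a_j=-b_j^\dagger J_2b_i. \tag{5}$$

For $y=(s,t\omega)$ with $s,t$ real and $|\omega|=1$, we have $\alpha(y,\bar y)=sU+tV_\omega$, where $U=(a_0,b_0)$ and $V_\omega=(\omega a_1,\bar\omega b_1)$. By (5),
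$$S(\omega):=U^\dagger JV_\omega=T(\omega\, e_1e_0^\dagger-\bar\omega\, e_0e_1^\dagger),\qquad S(\omega)^\dagger=-S(\omega). \tag{6}$$

**Proposition 3.** *The matrix $T(H)$ is invertible for every indefinite Hermitian $H$, and the charge $k$ is even. If the monad is regular, then $T(yy^\dagger)$ is also invertible for all $y\neq0$.*

*Proof.* We use the following consequence of definiteness: at a real point, an isotropic vector orthogonal to the image of $\alpha$ lies in that image.

All indefinite $H$ are congruent, so for the first claim it suffices to show that $S=S(1)$ is invertible. Put $V=V_1$ and let $\xi\in\ker S$. Then $U\xi$ is isotropic and orthogonal to the image of $V$, so $U\xi=V\xi'$ for a unique $\xi'$. Moreover $S\xi'=U^\dagger JU\xi=0$.

Thus $\xi\mapsto\xi'$ is an endomorphism of $\ker S$. If $\ker S\ne0$, an eigenvector gives $U\xi=\lambda V\xi$ with $\xi\ne0$. This contradicts the injectivity of $\alpha$ at $y=\eta=(1,-\lambda)$.

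The indefinite matrices form a connected set that is stable under negation. Hence $T(H)$ has signature zero, and $k$ is even.

Finally, suppose that $T(yy^\dagger)\xi=0$. The vector $(a(y)\xi,0)$ is isotropic and orthogonal to the image of $\alpha(y,\bar y)$, so it equals $(a(y)\xi',b(\bar y)\xi')$ for some $\xi'$. Regularity gives $\xi'=0$ and then $\xi=0$. ∎

## 4 Proof of Theorem 4

Let $f=\det P$. We may assume that $P(y)$ is positive definite for $y\ne0$ and that $f$ defines a smooth curve $C\subset Q$. Indeed, a general complex matrix of bidegree $(1,1)$ has a smooth determinantal curve by Bertini's theorem, since matrices of corank two have codimension four. The Hermitian forms are Zariski dense among all such matrices.

The curve $C$ is connected, has bidegree $(n,n)$ and genus $g=(n-1)^2$, and has no real points. The form $P$ on $\mathcal O^n$ degenerates along $C$. We will cancel this degeneracy against that of the scalar form $f$.

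Put $m_1=\lfloor(n-1)/2\rfloor$ and $m_2=\lceil(n-1)/2\rceil$, and let
$$E_0=\mathcal O^n\oplus\mathcal O(-m_1,-m_2),\qquad h=P\oplus f:E_0\hookrightarrow E_0^\sharp .$$
Since $C$ is smooth, $P$ has corank one along it. Hence $E_0^\sharp/E_0=L_1\oplus L_2$, where $L_1=\operatorname{coker}P$ and $L_2=\operatorname{coker}f$ are line bundles on $C$.

The form $h$ extends to $E_0^\sharp$ as $P^{-1}\oplus f^{-1}=(\operatorname{adj}P\oplus1)/f$. Its polar part defines everywhere nondegenerate Hermitian forms $h_1$ on $L_1$ and $h_2$ on $L_2$, both with values in $\mathcal O(n+1,n+1)|_C$.

**An isotropic subbundle of large degree.** Choose nonzero rational sections $s_i$ of $L_i$. The ratio $-h_1(s_1,s_1)/h_2(s_2,s_2)$ lies in $\mathbb R(C)$, so by Theorem 5 it equals $\psi\bar\psi$ for some $\psi\in\mathbb C(C)$. Replacing $s_2$ by $\psi s_2$, we get
$$h_1(s_1,s_1)+h_2(s_2,s_2)=0. \tag{7}$$

The divisor $\Delta=\operatorname{div}s_1-\operatorname{div}s_2$ now satisfies $\Delta+\bar\Delta=0$. As conjugation has no fixed points on $C$, we can write $\Delta=D-\bar D$. Adding to $D$ a multiple of a conjugate pair of points, we arrange that $\deg D\in\{g,g+1\}$.

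By Riemann–Roch, $D+\operatorname{div}u$ is effective for some rational function $u$. Replacing $s_1$ by $(u/\bar u)s_1$ preserves (7) and replaces $D$ by $D+\operatorname{div}u$. So we may assume that $D$ is effective.

The rational map $L_1\to L_2$ sending $s_1$ to $s_2$ is then regular on $L_1(-D)$. The saturation of its graph is a line subbundle $\Lambda\subset L_1\oplus L_2$. It is isotropic by (7), and
$$\deg\Lambda\ge\deg L_1-(g+1).$$

**The bundle.** Let $E\subset E_0^\sharp$ be the preimage of $\Lambda$. It is locally free, being the kernel of a surjection onto a line bundle on $C$. Since $\Lambda$ is isotropic, $h$ has no poles on $E$.

The determinant of $h$ on $E_0$ is $f^2$, and the determinant of the inclusion $E_0\subset E$ has divisor $C$. Hence $h$ is nondegenerate on $E$. It is positive definite at real points, where $E=E_0$. Thus $E$ is a definite bundle, and $\mathcal O^n\subset E$ represents $P$.

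The resolution $0\to\mathcal O^n\to\mathcal O(1,1)^n\to L_1\to0$ gives $\chi(L_1(-1,-1))=n$. Therefore
$$\chi(E(-1,-1))=\chi(E_0(-1,-1))+\chi(\Lambda(-1,-1))\ge m_1m_2+n-(g+1)=-\kappa(n).\qquad∎$$

## 5 Proof of Theorem 1

**Necessity.** Let $\rho=xx^\dagger\otimes yy^\dagger$. Up to a phase, $y=(s,t\omega)$ with $s,t$ real and $|\omega|=1$. Put $v_\pm=(sx,\pm tx)$ and
$$\Gamma_j=\tfrac12\bigl(\omega^jv_+v_+^\dagger+(-\omega)^jv_-v_-^\dagger\bigr).$$
These matrices have the required shape and satisfy (1). Hence $\mathcal{SEP}(n,2)\subseteq\mathcal T_d(n)$, and the claim follows because filters preserve separability.

**Sufficiency.** Assume that $\rho^B\in\mathcal T_5(4)$ for all $B$. We must show that $\langle P,\rho\rangle\ge0$ for a dense set of positive $P$. We have $\kappa(4)=4$. By Theorem 4 and Propositions 1–3, we may thus assume that $P$ has the form (4), with $i=j=0$ and a regular monad of charge $k\in\{0,2,4\}$. The next proposition chooses the filter.

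**Proposition 4.** *For a regular monad of charge $k\le4$, there is a basis of $\mathbb C^2$ in which $\det S(\omega)$ is a nonzero constant.*

*Proof.* Assume $k>0$ and put $\delta(M)=\det T(M)$. Write
$$\delta(\lambda M+\mu M^\dagger)=\sum_{j=0}^kc_j(M)\lambda^{k-j}\mu^j .$$
Then $c_0=\delta$ and $c_{k-j}=\overline{c_j}$. Consider
$$\Sigma=\{[M]\in\mathbb P(\mathrm M_2):\ \det M=0,\ \delta(M)=0\}.$$
By Proposition 3, $\Sigma$ contains no point $[yy^\dagger]$. It is therefore a nonempty projective curve, and each of its points is $[uv^\dagger]$ with $u,v$ linearly independent.

We claim that at some point of $\Sigma$ all $c_j$ with $j\ne k/2$ vanish. For $k=2$ any point will do. For $k=4$ we need a zero of $c_1$. We have $c_1(zM)=z^3\bar z\,c_1(M)$ for $z\in\mathbb C$, so $c_1(M)/\|M\|^2$ is a continuous section of $\mathcal O(2)$ over $\Sigma$. This line bundle has positive degree on each component of $\Sigma$. It is therefore topologically nontrivial, and the section has a zero.

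Let $[uv^\dagger]$ be such a point, and take $(v,u)$ as the new basis $(e_0,e_1)$. By (6), $\det S(\omega)=c_{k/2}\,(-\omega\bar\omega)^{k/2}$, which is constant. It is nonzero by Proposition 3. ∎

Replacing $P$ by $P\circ B$ and $\rho$ by $\rho^{B^{-1}}$, we work in this basis. For $y=(s,t\omega)$ write
$$[F\ \ \alpha](y,\bar y)=s\hat U+t\hat V_\omega:\ \mathbb C^4\oplus K\to W .$$
Here $\hat U$ is constant and $\hat V_\omega$ is linear in $(\omega,\bar\omega)$. By (4), the Gram matrix of $[F\ \ \alpha]$ is $P(y)\oplus0$. Comparing the coefficients of $s^2$, $t^2$ and $st$ gives
$$\hat U^\dagger J\hat U=P_{00}\oplus0,\qquad\hat V_\omega^\dagger J\hat V_\omega=P_{11}\oplus0,\qquad\hat U^\dagger J\hat V_\omega=\begin{bmatrix}A&L\\-L^\dagger&S\end{bmatrix},$$
where $A,L,S$ are linear in $(\omega,\bar\omega)$ and $A+A^\dagger=\omega P_{01}+\bar\omega P_{10}$.

The Gram matrix of $[\hat U\ \ \hat V_\omega]$ has at most $k$ negative eigenvalues, because $J$ has $k$. Its principal submatrix on $K\oplus K$ is $\left[\begin{smallmatrix}0&S\\S^\dagger&0\end{smallmatrix}\right]$, which is invertible and already has $k$ negative eigenvalues. The Schur complement is therefore positive semidefinite:
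$$G(\omega)=\begin{bmatrix}P_{00}&Y(\omega)\\Y(\omega)^\dagger&P_{11}\end{bmatrix}\ge0,\qquad Y=A+LS^{-1}L^\dagger .$$

Since $\det S$ is constant, the entries of $S^{-1}$ are homogeneous of degree $k-1$ in $(\omega,\bar\omega)$. So $Y=\sum_jY_j\omega^j$, where $j$ is odd and $|j|\le k+1\le5$. Since $S$ is skew-Hermitian, $Y+Y^\dagger=\omega P_{01}+\bar\omega P_{10}$. Equivalently,
$$Y_1+Y_{-1}^\dagger=P_{01},\qquad Y_j+Y_{-j}^\dagger=0\quad(|j|>1). \tag{8}$$

Let the $\Gamma_j$ certify that $\rho\in\mathcal T_5(4)$, and let $Z_j$ denote the common off-diagonal block of $\Gamma_j$. Write $G=\sum_jG_j\omega^j$. Then $G_0=P_{00}\oplus P_{11}$, the other even coefficients vanish, and for odd $j$
$$\operatorname{Tr}[G_j\Gamma_j]=\operatorname{Tr}[(Y_j+Y_{-j}^\dagger)Z_j].$$
Using (8) and then Theorem 6, we conclude that
$$\langle P,\rho\rangle=\sum_{|j|\le5}\operatorname{Tr}[G_j\Gamma_j]=\sum_{i,j=0}^5\operatorname{Tr}[R_i\Gamma_{i-j}R_j^\dagger]\ge0.\qquad∎$$

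## 6 Proof of Theorem 2

We show by induction on $k$ that if $P$ is represented by a bundle of charge $k$, then $x^\dagger Px$ becomes a sum of squares after multiplication by $k/2$ factors $|B_iy|^2$ with $B_i\ne0$.

Additional factors do no harm. The property also passes to limits, because we may normalize $\|B_i\|=1$ and the cone of sums of squares of a given degree is closed. Hence the claim implies Theorem 2, by Theorem 4 and the evenness of $k$. By Proposition 2 we may also assume that the monad is regular.

If $k=0$, then $J$ is positive definite and (4) gives a sum of squares. Let $k>0$.

**Choosing the factor.** We claim that $T(H)$ is singular for some positive definite $H$. Suppose not. By Proposition 3, $T$ is then invertible on the closed ball of density matrices. Over this ball its negative and positive spectral subspaces have continuous frames $N_-$ and $N_+$, of sizes $k_-$ and $k_+$ with $k_-+k_+=k$.

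For a unit vector $y$, the columns of $a(y)N_-(yy^\dagger)$ span a $J_1$-negative subspace of dimension $k_-$. By (5), those of $b(\bar y)N_+(yy^\dagger)$ span a $J_2$-negative subspace of dimension $k_+$. Both subspaces are maximal negative, since $J$ has only $k$ negative eigenvalues.

Let $\pi$ be the $J_1$-orthogonal projection onto a fixed maximal negative subspace of $W_1$. Then $\det(\pi\,a(y)N_-(yy^\dagger))$ is a continuous function without zeros on the sphere $S^3$. It has winding number $k_-$ along the loop $\theta\mapsto e^{i\theta}y$. As $S^3$ is simply connected, $k_-=0$. The same argument gives $k_+=0$, a contradiction.

After a change of basis, $T(I)$ is singular. Put $\ell=y_0\eta_0+y_1\eta_1$. It remains to represent $\ell P$ by a bundle of smaller charge.

**Restricting to a conic.** Parametrize $Z=\{\ell=0\}\cong\mathbb P^1$ by $y=(u,v)$ and $\eta=(v,-u)$. Write $\mathcal E=E_\alpha|_Z$. On $Z$ we have $\alpha=u\alpha_0+v\alpha_1$ and $\alpha^\dagger J=u\beta_0+v\beta_1$, where
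$$\alpha_0=(a_0,-b_1),\qquad\beta_1=[a_0^\dagger J_1\ \ b_1^\dagger J_2].$$
Now $\beta_0\alpha_0=0$, and (5) gives $\beta_1\alpha_0=T(I)$. For nonzero $\xi\in\ker T(I)$, the constant vector $\alpha_0\xi$ therefore defines a section of $\mathcal E(-1)$. This section is nonzero because $H^0(\mathcal O_Z(-1))=0$, and it vanishes at $(u,v)=(1,0)$. So in the splitting $\mathcal E=\bigoplus_i\mathcal O_Z(1+d_i)$, some $d_i$ is positive.

The form $h$ takes values in $\mathcal O_Z(2)$. Hence the multiset of the $d_i$ is symmetric about $0$, and two summands with $d_i+d_j>0$ are orthogonal. Let $\mathcal E_+$ be the sum of the summands with $d_i>0$. It is isotropic, and $\mathcal E_+^\perp/\mathcal E_+$ is a sum of copies of $\mathcal O(1,0)|_Z$ with a constant nondegenerate Hermitian form.

Multiplication by $y_0/\eta_1$ identifies $\mathcal O(0,1)|_Z$ with $\mathcal O(1,0)|_Z$. It reverses the sign of the form, because $y_0\eta_0/(y_1\eta_1)=-1$ on $Z$. By adding copies of $\mathcal O(1,0)$ or $\mathcal O(0,1)$ to $E_\alpha$, we can thus give the constant form signature zero without changing the charge.

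Call the enlarged bundle $E$, let $r$ be its rank, and write $\mathcal E=E|_Z$ from now on. A maximal isotropic subspace of the constant form lifts to a subbundle $\Lambda=\Lambda^\perp\subset\mathcal E$ of rank $r/2$. It satisfies
$$d:=\deg\Lambda(-1)=\sum_{d_i>0}d_i\ge1.$$

**Lowering the charge.** Let $E^-=\ker(E\to\mathcal E/\Lambda)$. On this bundle $h$ is divisible by $\ell$ and has determinant $\ell^r$. So $h/\ell$ makes both $E^-(1,0)$ and $E^-(0,1)$ definite bundles. Each represents $\ell P$, through the morphism $\ell F$. Let $k'$ and $k''$ be their charges.

From (3) we get $\chi(E(-1,0))+\chi(E(0,-1))=r-2k$. Also $\chi((\mathcal E/\Lambda)(-1))=r/2-d$. Therefore
$$k'+k''=-(r-2k)+2(r/2-d)=2k-2d<2k .$$
One of the two charges is less than $k$, and hence at most $k-2$ by Proposition 3. This completes the induction. ∎

## 7 Proof of Theorem 3

We need a version with parameters of the Taylor expansion argument in [Faw19]. As in [Sch18] and [BKT22], we use an infinitesimal in a real closed field. The idea is that each parameter can disturb smoothness at no more than one of several generic points.

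**Proposition 5.** *Let $q$ be a real polynomial of degree $4$ on $\mathbb R^s$ that is not a sum of squares, and suppose that $\dim\Theta<\nu$. For $j=1,\dots,\nu$, let $\mathcal V_{\tau,j}$ be the space of functions of $\zeta\in\mathbb R^s$ spanned by finitely many given semialgebraic functions of $(\tau,\zeta)$. Then there are $\zeta_1,\dots,\zeta_\nu\in\mathbb R^s$ and $\sigma>0$ for which the following is false:*

$(\ast)$ *There are $\tau\in\Theta$ and polynomials $q_j$ of degree at most $4$, with $\|q_j-q\|<\sigma$, such that each $\sigma^4q_j((\zeta-\zeta_j)/\sigma)$ is a sum of squares from $\mathcal V_{\tau,j}$.*

*Proof.* Let $\mathbb F\subset\mathbb R$ be a countable real closed field over which $\Theta$ and the given functions are defined. Choose points $\zeta_j\in(0,1)^s$ whose $\nu s$ coordinates are algebraically independent over $\mathbb F$. Suppose that $(\ast)$ holds for all real $\sigma>0$.

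The number of squares can be bounded by the number of spanning functions, so this is a first-order statement. By Tarski's principle, $(\ast)$ holds over a real closed field $R\supsetneq\mathbb R$ with $\sigma$ infinitesimal. Call an element of $R$ *finite* if it is bounded by an integer, and write $\operatorname{st}$ for its standard part.

Let $\mathbb L\subset R$ be the real closure of $\mathbb F(\tau)$, and let $\mathbb L_0\subset\mathbb R$ be the field of standard parts of finite elements of $\mathbb L$. Then
$$\operatorname{trdeg}(\mathbb L_0/\mathbb F)\le\operatorname{trdeg}(\mathbb L/\mathbb F)\le\dim\Theta<\nu.$$
So for some $j$ the coordinates of $\zeta_j$ are algebraically independent over $\mathbb L_0$. Fix this $j$. By a *ball* we mean a ball in $R^s$ with centre $\zeta_j$ and positive real radius.

*Step 1: derivatives are finite.* Let $g\in\mathbb L[\zeta]$ be nonzero, and let $c$ be a coefficient of largest absolute value. Then $\operatorname{st}(g/c)\in\mathbb L_0[\zeta]$ does not vanish at $\zeta_j$. So $g$ has constant sign on a ball, and $g(\zeta_j)/c$ is finite and not infinitesimal. This has two consequences.

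(a) A semialgebraic set defined over $\mathbb L$ that contains $\zeta_j$ contains a ball.

(b) If $v\in R$ is infinite and algebraic over $\mathbb L(\zeta_j)$, then $|v|$ exceeds an infinite positive element of $\mathbb L$. Indeed, two nonzero terms of a polynomial equation for $v$ have the same order of magnitude. So some positive power of $|v|$, and hence $|v|$ itself, has the order of magnitude of an element of $\mathbb L$.

Now let $g$ be a semialgebraic function defined over $\mathbb L$ with $g(\zeta_j)$ finite. It is $C^3$ outside a hypersurface defined over $\mathbb L$. By (a), it is $C^3$ and bounded by an integer on a ball.

If $\partial_ig(\zeta_j)$ were infinite, then (b) and (a) would give $\pm\partial_ig>c$ on a ball, for some infinite $c>0$. This contradicts the mean value theorem. Repeating the argument, all derivatives of $g$ up to order $3$ are bounded by an integer on a ball.

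*Step 2: Taylor expansion.* Restrict all functions to the cube $[0,1]^s$. By Auerbach's lemma, the bounded elements of $\mathcal V_{\tau,j}$ have a basis $(g_e)$ with $|g_e|\le1$ such that any element bounded by $c$ has coordinates bounded by $c$. This is again a first-order statement. The basis can therefore be chosen over $\mathbb L$, and it keeps its property over $R$.

Write $\sigma^4q_j((\zeta-\zeta_j)/\sigma)=\sum_if_i(\zeta)^2$ with $f_i\in\mathcal V_{\tau,j}$. The left side is bounded by an integer on the cube. So the $f_i$ are combinations of the $g_e$ with finite coefficients, and by Step 1 their third derivatives are bounded by an integer on a ball. For $z\in\mathbb R^s$, Taylor's formula gives
$$\sigma^{-2}f_i(\zeta_j+\sigma z)=r_i(z)+O(\sigma),$$
where $r_i\in R[z]$ has degree at most $2$.

The squares of the left sides sum to $q_j(z)$. Hence $r_i(z)$ is finite for all real $z$, and $r_i$ has finite coefficients. Taking standard parts gives $q=\sum_i\operatorname{st}(r_i)^2$, a contradiction. ∎

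*Proof of Theorem 3.* Let $\nu=\lfloor n/4\rfloor$ and suppose that $\dim\Theta<\nu$. Intersecting with the matrices supported on $\mathbb C^{4\nu}\otimes\mathbb C^2$, we may assume that $(n,m)=(4\nu,2)$.

The identity is an interior point of $\mathcal{SEP}$, and hence of each $\mathcal K_\tau$. It follows that $\mathcal{SEP}=\bigcap_\tau\operatorname{cl}\mathcal K_\tau$. The positive forms are thus the closed convex cone generated by the dual cones $\mathcal K_\tau^*$. By Milman's converse to the Krein–Milman theorem, every extreme positive form lies in the closure of $\bigcup_\tau\mathcal K_\tau^*$.

Next we carry the parameter through the factorization argument of [Faw19, Section 3]. Write $\mathcal K_\tau=\pi_\tau\{w:\mathcal M_\tau(w)\ge0\}$, and choose a semialgebraic feasible lift $w(\tau,x,y)$ of $xx^\dagger\otimes yy^\dagger$.

An affine function that is nonnegative on the feasible set agrees there with $\operatorname{Tr}[X\mathcal M_\tau(w)]+c$ for some $X\ge0$ and $c\ge0$. This follows from semidefinite duality, after restricting to the affine hull of the feasible set and compressing $\mathcal M_\tau$ to its range at a relative interior point. So for $P\in\mathcal K_\tau^*$, the function $x^\dagger P(y)x$ is a sum of squares from the span of $1$ and the real and imaginary parts of the entries of $\mathcal M_\tau(w(\tau,x,y))^{1/2}$.

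Split $x$ into $\nu$ blocks of length $4$. Let $\mathcal V_{\tau,j}$ be the restriction of this span to the chart on which the $j$-th block is $(1,x')$, the other blocks vanish, and $y=(1,y')$. The coordinate on this chart is $\zeta=(x',y')\in\mathbb R^8$.

Let $P_{\rm HK}$ be the Ha–Kye form recalled in Appendix A. By [Faw19, Appendix A], the quartic
$$q(\zeta)=(1,x')^\dagger P_{\rm HK}(1,y')\,(1,x')$$
is not a sum of squares. For any $\zeta_j$ and $\sigma>0$, the map $\zeta\mapsto(\zeta-\zeta_j)/\sigma$ is induced by some $A_j\in GL_4$ and $B_j\in GL_2$.

By Proposition 6 below, the form $\bigoplus_jA_j^\dagger P_{\rm HK}(B_jy)A_j$ is a limit of extreme positive forms. It is therefore a limit of elements of $\bigcup_\tau\mathcal K_\tau^*$. Restricting a close enough approximant to the $\nu$ charts shows that $(\ast)$ holds for every choice of the $\zeta_j$ and $\sigma$. This contradicts Proposition 5. ∎

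## Appendix A. Extreme maps near direct sums of the Ha–Kye map

The positive map of [HK16], used in [Faw19], is given by
$$P_{\rm HK}(1,z)=\begin{bmatrix}4-2z-2\bar z+3|z|^2&2z-2&0&0\\2\bar z-2&2&z&0\\0&\bar z&2|z|^2&-|z|^2-2z\\0&0&-|z|^2-2\bar z&4+2|z|^2\end{bmatrix}.$$

**Proposition 6.** *For invertible $A_j$ and $B_j$, the form $\bigoplus_{j=1}^\nu A_j^\dagger P_{\rm HK}(B_jy)A_j$ is a limit of forms that span extreme rays of the cone of positive forms.*

*Proof.* The matrix $P_{\rm HK}$ annihilates the vector
$$\bigl(2y_1(y_0-y_1)\eta_0,\ \ y_1(4y_0\eta_0-2y_1\eta_0-2y_0\eta_1+3y_1\eta_1),\ \ -2y_0(2y_0\eta_0+y_1\eta_1),\ \ -y_0(2y_0+y_1)\eta_1\bigr).$$
This vector has no zero on $Q$. To see this, note that its first entry vanishes only if $y_1=0$, $y_0=y_1$ or $\eta_0=0$, and in each case the other entries have no common zero.

So $P_{\rm HK}$ descends to a form on the rank three bundle $\mathcal O^4/\mathcal O(-2,-1)$. This bundle and its $\sharp$-dual both have determinant $\mathcal O(2,1)$, so the determinant of the form is constant. The constant is nonzero because $P_{\rm HK}(1,0)$ has rank three. The bundle is thus definite.

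Say that a definite bundle $E$ has *type $\nu$* if it has a resolution
$$0\to\mathcal O(-2,-1)^\nu\to\mathcal O^{4\nu}\to E\to0. \tag{9}$$
Then $H^0(E)=\mathbb C^{4\nu}$ and $H^1(E)=0$, and its monad has $(k,\dim W_1,\dim W_2)=(2\nu,4\nu,3\nu)$. The form in the statement is the Gram matrix of a basis of sections of such a bundle $E_{\alpha^0}$.

*Nearby monads have type $\nu$.* Since $H^1(E_{\alpha^0})=0$, the second map of (3) is surjective on global sections for $\alpha$ near $\alpha^0$. So $H^0(E_\alpha)$ has a basis that varies continuously with $\alpha$, and this basis still generates $E_\alpha$. The kernel of $\mathcal O^{4\nu}\to E_\alpha$ is a small deformation of $\mathcal O(-2,-1)^\nu$, which is rigid because $H^1(\mathcal O)=0$. Let $P_\alpha$ be the Gram matrix of the basis. It tends to the given form as $\alpha\to\alpha^0$.

*Summands have smaller type.* If $E'$ is an orthogonal summand of a bundle of type $\nu$, the evaluation sequence (9) splits accordingly. The kernel for $E'$ is then $\mathcal O(-2,-1)^i$ for some $i$, so $\det E'=\mathcal O(2i,i)$. The isomorphism $E'\cong E'^\sharp$ forces $\operatorname{rank}E'=3i$. Hence $E'$ has type $i$.

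*Most nearby monads do not split.* By Proposition 1, the monads near $\alpha^0$ form a manifold of real dimension
$$4(2\nu)(7\nu)-4(2\nu)^2=40\nu^2.$$
An orthogonal decomposition into types $i,j\ge1$ lifts to a decomposition of the monad. It is specified by:

- two complementary subspaces of $K$, which take $16ij$ real parameters;
- orthogonal splittings of $W_1$ and $W_2$, which take $32ij$ and $18ij$ parameters;
- two monads, which take $40i^2$ and $40j^2$ parameters.

The total is $40\nu^2-14ij$. So $\alpha^0$ is a limit of monads $\alpha$ for which $E_\alpha$ has no nontrivial orthogonal decomposition.

*For such $\alpha$, the form $P_\alpha$ is extreme.* Suppose that $0\le P'(y)\le P_\alpha(y)$ for all $y$. Then $P'$ annihilates the kernel of $\mathcal O^{4\nu}\to E_\alpha$ at real points, hence everywhere, and it descends to a Hermitian form $h'$ on $E_\alpha$.

The endomorphism $h^{-1}h'$ is self-adjoint and has constant characteristic polynomial. It is diagonalizable with real eigenvalues at real points, and therefore everywhere by Zariski density. Its eigenbundles give an orthogonal decomposition of $E_\alpha$, so it is a scalar. Thus $P'$ is a multiple of $P_\alpha$. ∎

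## References

[ADHM78] M. Atiyah, V. Drinfeld, N. Hitchin, Yu. Manin. Construction of instantons. *Phys. Lett. A* 65, 1978.

[BKT22] M. Bodirsky, M. Kummer, A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[BSSV24] G. Blekherman, R. Sinn, G. Smith, M. Velasco. Nonnegativity certificates on real algebraic surfaces. arXiv:2409.08834.

[Buc87] N. Buchdahl. Stable 2-bundles on Hirzebruch surfaces. *Math. Z.* 194, 1987.

[DPS04] A. Doherty, P. Parrilo, F. Spedalieri. Complete family of separability criteria. *Phys. Rev. A* 69, 2004.

[Faw19] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. arXiv:1905.02575.

[FF21] K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190, 2021.

[GHR26] S. Gharibian, C. Hecht, D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033.

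[HHH96] M. Horodecki, P. Horodecki, R. Horodecki. Separability of mixed states: necessary and sufficient conditions. *Phys. Lett. A* 223, 1996.

[Hil93] D. Hilbert. Über ternäre definite Formen. *Acta Math.* 17, 1893.

[HK16] K.-C. Ha, S.-H. Kye. Construction of exposed indecomposable positive linear maps between matrix algebras. *Linear Multilinear Algebra* 64, 2016.

[HNW15] A. Harrow, A. Natarajan, X. Wu. An improved semidefinite programming hierarchy for testing entanglement. arXiv:1506.08834.

[KOP82] M.-A. Knus, M. Ojanguren, R. Parimala. Positive definite quadratic bundles over the plane. *Comment. Math. Helv.* 57, 1982.

[OSS80] C. Okonek, M. Schneider, H. Spindler. *Vector Bundles on Complex Projective Spaces.* Birkhäuser, 1980.

[Ros68] M. Rosenblum. Vectorial Toeplitz operators and the Fejér–Riesz theorem. *J. Math. Anal. Appl.* 23, 1968.

[Sch18] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2, 2018.

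[Sko16] Ł. Skowronek. There is no direct generalization of positive partial transpose criterion to the three-by-three case. arXiv:1605.05254.

[Wit34] E. Witt. Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefkörper über reellem Funktionenkörper. *J. Reine Angew. Math.* 171, 1934.

[Wor76] S. Woronowicz. Positive maps of low dimensional matrix algebras. *Rep. Math. Phys.* 10, 1976.

[ZB26] J. Zeiss, M. Berta. The power of PPT in quantum de Finetti theorems. arXiv:2612.25029.
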